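# The Hardness of Validating Observational Studies Without Correcting Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomised trial can certify that an observational estimate of heterogeneous treatment effects is uniformly accurate only under an assumption on its bias. Fawkes et al. (2025) proved this, and responded with a smoothness assumption strong enough to learn the bias outright. We determine how much could be saved by a better assumption or a direct test, among all convex and symmetric assumptions. Any such assumption that permits validation at every tolerance also permits the bias to be removed. If validation at tolerance $\varepsilon$ takes $n\asymp\varepsilon^{-2-1/s}\log(1/\varepsilon)$ trial units, then removal takes $O(n^{1+1/(4s+1)})$ units, and $O(n^{1+1/(4s+3)})$ for a ball in a reproducing kernel Hilbert space. For kernel balls we also prove a law at each fixed tolerance: if $N/\varepsilon^2$ units validate, then $O(N^{3/2}/(\varepsilon^2\sqrt{\log N}))$ units remove the bias to within $2\varepsilon$. We construct assumptions that attain all three bounds up to constant factors.

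## 1 INTRODUCTION

Observational studies are large and may be confounded, while randomised trials are small and trustworthy. A trial can be used to *remove* the bias of an observational estimate, by learning the function that corrects it. It can also be used to *validate* the estimate, by certifying that this correction is small everywhere. Validation asks for a single bit, so one may hope that it needs weaker assumptions and a much smaller trial.

Fawkes et al. (2025) showed that with no assumption on the correction, no validation test has power above its level. They then placed a Gaussian process assumption on the correction and derived uniform error bounds for an estimate of it. Their route to validation therefore passes through removal. This leaves two questions. Could some other assumption permit validation where removal is impossible? When both are possible, how many units can a direct test save?

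Familiar cases point in different directions. For Hölder classes the two tasks cost the same up to constants. For a correction that is linear in $D$ independent random signs, the uniform norm is the $\ell_1$ norm of the coefficients. In the Gaussian analogue of that problem, testing costs $D^{3/2}/\varepsilon^2$ and estimation costs $D^2/\varepsilon^2$.

We answer both questions for every convex, symmetric class of corrections. Our contributions are:

- An inequality bounding the cost of removal by the cost of validation at two tolerances, with a constant that does not depend on the class. It shows that a form of smoothness is necessary for validation.
- The largest possible gap between the two costs at each nonparametric rate, for general classes and for kernel balls.
- A $3/2$-power law that holds for every kernel at every tolerance.
- Examples attaining these gaps, including their logarithmic factors.

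## 2 BACKGROUND AND NOTATION

### 2.1 Notation

A trial unit has covariates $X$ in a Borel set $\mathcal X\subset\mathbb R^d$, a treatment $T\in\{0,1\}$ and an outcome $Y\in[-1,1]$. Units are i.i.d. The propensity score $\pi$ is known and satisfies $\delta<\pi<1-\delta$.

The covariates have law $\mu$ in the trial and $\nu$ in the observational population. We take both as known and assume $\mu\ll\nu$, so the trial may cover only part of the population. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $P_U$ for orthogonal projection onto a subspace $U$. The norm of $L^\infty(\nu)$ is $\|\cdot\|_\infty$, so that $\|f\|\le\|f\|_\infty$.

As in Fawkes et al. (2025), the conditional average treatment effect $\tau$ is shared by the two populations and the observational estimate $\hat\omega$ is fixed. We assume $|\hat\omega|\le1$. The *correction* is $\Delta=\tau-\hat\omega$. The residual pseudo-outcome

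$$Z=\frac{T-\pi(X)}{\pi(X)(1-\pi(X))}\,Y-\hat\omega(X)$$

satisfies $\mathbb E[Z\mid X]=\Delta(X)$ and $|Z|\le b:=1+1/\delta$.

We fix an error probability $\alpha\in(0,1/4]$. The letter $C$ denotes constants depending only on $\alpha$ and $\delta$. In statements about rates, $\lesssim$ and $\asymp$ hold for all small $\varepsilon$, with constants independent of $\varepsilon$.

### 2.2 Objectives and Assumptions

**Assumption 2.1.** The correction lies in a known class $\mathcal F\subset\{f:\|f\|_\infty\le1\}$ that is convex and satisfies $\mathcal F=-\mathcal F$.

Symmetry means that the direction of the bias is not known in advance. The assumption covers bounded linear corrections (Kallus et al., 2018), Lipschitz, Besov and bounded-variation balls, additive models, kernel balls, and their intersections. Nothing else is assumed about the law of $Y$.

**Definition 2.2.** A possibly randomised test $\psi$ **validates at tolerance $\varepsilon$** if

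$$\mathbb P(\psi=1)\le\alpha\ \text{ whenever }\Delta\in\mathcal F\text{ and }\|\Delta\|_\infty>\varepsilon,\qquad \mathbb P(\psi=1)\ge1-\alpha\ \text{ whenever }\Delta=0.$$

An estimator $\hat\Delta$ **removes the bias at tolerance $\varepsilon$** if $\mathbb P(\|\hat\Delta-\Delta\|_\infty\le\varepsilon)\ge1-\alpha$ whenever $\Delta\in\mathcal F$. The least trial sizes for which these exist are $n_{\rm val}(\varepsilon)$ and $n_{\rm rem}(\varepsilon)$.

Validation is the equivalence test of Fawkes et al. (2025) for the band $[-\varepsilon,\varepsilon]$. We require power only when the observational estimate is exactly right, so our lower bounds on its cost also apply to more demanding versions. Removal gives the uniform confidence band $\hat\omega+\hat\Delta\pm\varepsilon$ for $\tau$.

The test $\mathbf 1\{\|\hat\Delta\|_\infty\le\varepsilon\}$ shows that

$$n_{\rm val}(2\varepsilon)\le n_{\rm rem}(\varepsilon).\tag{1}$$

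Our objective is the sharp converse to (1).

### 2.3 Related work comparing testing and estimation

Trials have been used to falsify observational estimates (Hussain et al., 2023; Cui and Yang, 2026) and to bound confounding from below (De Bartolomeis et al., 2024). Kania et al. (2025) study tolerant and equivalence testing in particular Gaussian and smooth models.

For Hölder smoothness $sd$ in dimension $d$, uniform estimation and uniform testing both have sample size of order

$$n_s(\varepsilon):=\varepsilon^{-2-1/s}\log(1/\varepsilon)$$

in the classical models (Stone, 1982; Lepski and Tsybakov, 2000). We use $n_s$ as our scale of rates.

The closest results for general classes concern the Euclidean norm in the Gaussian sequence model. Ermakov (2018) showed that a bounded, convex, symmetric class admits consistent tests exactly when it is relatively compact. Gerber and Polyanskiy (2024) observed the quadratic relation $n_{\rm est}\asymp\varepsilon^2n_{\rm test}^2$ in several models. Jia and Polyanskiy (2025) proved its upper half, up to logarithms, for compact convex classes that are invariant under sign changes of individual coordinates. They also showed that it is attained by all such classes that are quadratically convex, ellipsoids among them.

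Validation concerns the uniform norm, possibly over covariates that the trial never samples. Here the answer is different. The quadratic relation is attained at none of the rates $n_s$, and ellipsoids obey a stricter law than general classes.

## 3 THE HARDNESS OF VALIDATING WITHOUT CORRECTING

### 3.1 Two Consequences of a Validation Test

**Definition 3.1.** The **Kolmogorov dimension** $\dim_{\mathcal F}(\eta)$ is the least dimension of a subspace $V\subset L^2(\mu)$ such that $\|f-P_Vf\|\le\eta$ for all $f\in\mathcal F$.

The existence of a test forces this dimension to be small.

**Proposition 3.2.** *Suppose that $n$ units validate at tolerance $\varepsilon$. Then for every $t>0$,*

$$\dim_{\mathcal F}(2\varepsilon)\le 4n\varepsilon^2/t+2e^t.$$

Taking $t=\frac12\log(1+n\varepsilon^2)$ shows that a class of Kolmogorov dimension $D$ needs at least of order $D\log D/\varepsilon^2$ units. This is the cost of checking $D$ disjoint subgroups, although the class need not contain any localised function.

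A test also upgrades mean-square accuracy in the trial to uniform accuracy in the population.

**Proposition 3.3.** *For all $\varepsilon,\eta>0$,*

$$n_{\rm rem}(2\varepsilon)\le C\left(1+\frac{\dim_{\mathcal F}(\eta)}{\eta^2}+\eta^2\,n_{\rm val}(\varepsilon)^2\right).$$

The middle term pays for locating $\Delta$ to within order $\eta$ in $L^2(\mu)$. The errors that could then remain are small on average and large somewhere, like the spikes in the proof of Fawkes et al. (2025). A least favourable mixture of these errors defines a seminorm that detects all of them. The last term pays for estimating $\Delta$ in that seminorm.

### 3.2 Limits on Testing

Together the two propositions give a converse to (1).

**Theorem 3.4.** *Let $0<\eta\le\varepsilon<\sup_{\mathcal F}\|f\|_\infty$ and suppose $n_{\rm val}(\eta)<\infty$. Then*

$$n_{\rm rem}(2\varepsilon)\le C\left(\frac{n_{\rm val}(\eta)}{\log\big(1+\eta^2n_{\rm val}(\eta)\big)}+\eta^2\,n_{\rm val}(\varepsilon)^2\right).$$

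The best choice of $\eta$ is typically far below $\varepsilon$. It gives the following exponent, which Section 5 shows to be optimal.

**Theorem 3.5.** *If $n_{\rm val}(\varepsilon)\lesssim n_s(\varepsilon)$ for some $s>0$, then*

$$n_{\rm rem}(\varepsilon)\lesssim n_s(\varepsilon)^{1+\frac1{4s+1}}.$$

Here $s$ only describes the cost of validation. No regularity of the functions in $\mathcal F$ is assumed.

Fawkes et al. (2025) interpret their theorem as saying that validation requires smoothness, although it treats only the unrestricted class. The next result proves a precise form of that interpretation. It is a uniform-norm counterpart of Ermakov's theorem.

**Corollary 3.6.** *The following are equivalent:*

1. *$n_{\rm val}(\varepsilon)<\infty$ for all $\varepsilon>0$.*
2. *$n_{\rm rem}(\varepsilon)<\infty$ for all $\varepsilon>0$.*
3. *The closure of $\mathcal F$ in $L^\infty(\nu)$ is compact and contains no nonzero function that vanishes $\mu$-almost everywhere.*

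Compactness here is a form of equicontinuity. It says that for each $\varepsilon$ the population splits into finitely many subgroups, on each of which every $f\in\mathcal F$ has essential oscillation at most $\varepsilon$.

**Are convexity and symmetry needed?** Both are. Let $\mu$ be non-atomic and let $\mathcal G=\{f:\|f\|_\infty\le\min(1,2\int f\,d\mu)\}$. This class is convex, and the sample mean of $Z$ validates with $O(\varepsilon^{-2})$ units. It contains every function with values in $[1/2,1]$, including arbitrarily narrow spikes, so removal at a tolerance below $1/4$ is impossible. The symmetric class $\mathcal G\cup-\mathcal G$ behaves in the same way. This example adapts the cone of Wei et al. (2019), as used by Jia and Polyanskiy (2025).

### 3.3 Implications for Sensitivity Models

A sensitivity model is an increasing family of bands $[\underline f_\gamma,\bar f_\gamma]$, and $\Gamma$ is the infimum of those $\gamma$ whose band contains $\Delta$. Let $\bar\Gamma$ be an upper confidence bound for $\Gamma$ with coverage $1-\alpha$ over $\mathcal F$. Suppose that $\bar\Gamma<\gamma$ with probability at least $1-\alpha$ when $\Delta=0$.

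Put $\varepsilon=\max(\|\underline f_\gamma\|_\infty,\|\bar f_\gamma\|_\infty)$. Since $\|\Delta\|_\infty>\varepsilon$ implies $\Gamma\ge\gamma$, the test $\mathbf 1\{\bar\Gamma<\gamma\}$ validates at tolerance $\varepsilon$. Our lower bounds on the cost of validation therefore apply to every such upper bound on confounding.

## 4 KERNEL ASSUMPTIONS AND UNIFORM ERROR BOUNDS

We call $\mathcal F$ a **kernel ball** if it is the closed unit ball of a separable reproducing kernel Hilbert space $\mathcal H$ with a measurable kernel satisfying $k(x,x)\le1$. This is the usual frequentist counterpart of a Gaussian process assumption (Fiedler et al., 2021).

For kernel balls, a test controls the dimension at an accuracy close to $n^{-1/2}$, which can be much finer than $\varepsilon$.

**Proposition 4.1.** *Let $\mathcal F$ be a kernel ball, and suppose that $n$ units validate at tolerance $\varepsilon$. Then for every $t>0$,*

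$$\dim_{\mathcal F}\big(\sqrt{t/n}\big)\le n\varepsilon^2/t+2e^t.$$

**Theorem 4.2.** *Let $\mathcal F$ be a kernel ball.*

*(a) If $0<\varepsilon<\sup_{\mathcal F}\|f\|_\infty$ and $N=\varepsilon^2n_{\rm val}(\varepsilon)<\infty$, then*

$$\varepsilon^2\,n_{\rm rem}(2\varepsilon)\le C\,\frac{N^{3/2}}{\sqrt{\log(1+N)}}.$$

*(b) If $n_{\rm val}(\varepsilon)\lesssim n_s(\varepsilon)$, then $n_{\rm rem}(\varepsilon)\lesssim n_s(\varepsilon)^{1+\frac1{4s+3}}$.*

Part (a) is a lower bound for all kernels and all tests. If a uniform error bound of $2\varepsilon$ requires $M/\varepsilon^2$ units, then validation at tolerance $\varepsilon$ requires at least of order $M^{2/3}(\log M)^{1/3}/\varepsilon^2$.

## 5 EXAMPLES

The bounds in Theorems 3.5 and 4.2 are attained even when the two populations coincide.

**Theorem 5.1.** *Let $\mu=\nu$ be uniform on $[0,2)$.*

*(a) For every $s>0$ there is a class satisfying Assumption 2.1 with*

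$$n_{\rm val}(\varepsilon)\asymp n_s(\varepsilon),\qquad n_{\rm rem}(\varepsilon)\asymp n_s(\varepsilon)^{1+\frac1{4s+1}}.$$

*(b) For every $s>0$ there is a kernel ball with*

$$n_{\rm val}(\varepsilon)\asymp n_s(\varepsilon),\qquad n_{\rm rem}(\varepsilon)\asymp n_s(\varepsilon)^{1+\frac1{4s+3}}.$$

*(c) For every $D=2^j\ge16$ there is a kernel ball of dimension $D$ such that, for all small $\varepsilon$ and with constants independent of $D$,*

$$\varepsilon^2n_{\rm val}(\varepsilon)\asymp D\log D,\qquad \varepsilon^2n_{\rm rem}(2\varepsilon)\asymp D^{3/2}\log D.$$

Part (c) shows the mechanism. Half of the population consists of $D$ subgroups, each with its own coefficient. In the other half, the correction takes as its values all signed averages of those coefficients, amplified by a factor $R$.

Checking the subgroups costs $D\log D/\varepsilon^2$. Checking all the averages with one quadratic statistic costs $\sqrt DR^2/\varepsilon^2$, whereas estimating them costs $DR^2/\varepsilon^2$. The choice $R^2=\sqrt D\log D$ makes the two checks equally expensive. Parts (a) and (b) use a block of this kind at every scale.

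| Assumption with $n_{\rm val}\asymp n_s$ | Largest order of $n_{\rm rem}$ | At $s=1/4$, omitting logarithms |
|---|---|---|
| Hölder ball (classical) | $n_s$ | $\varepsilon^{-6}$ |
| Kernel ball | $n_s^{1+1/(4s+3)}$ | $\varepsilon^{-7.5}$ |
| Convex symmetric class | $n_s^{1+1/(4s+1)}$ | $\varepsilon^{-9}$ |

*Table 1: The cost of removal at a given cost of validation. The quadratic relation of the Euclidean theory would give $\varepsilon^{-10}$ in the last column.*

## 6 CONCLUSION

Under a convex, symmetric assumption, a trial can validate an observational estimate at every tolerance only if it can also correct it. A direct test can save a polynomial factor, and we have found the largest such factor up to constants.

Our guarantees are uniform over a class, and so differ from guarantees averaged over a Gaussian process prior. Our estimator uses the trial's covariate law and need not be computationally efficient. We do not know whether the same exponents hold when that law is unknown or computation is restricted.

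## A Hardness of Testing

### A.1 Least favourable mixtures

For $f\in\mathcal F$, define a trial law $P_f$ as follows. Draw $X\sim\mu$ and $T\sim{\rm Ber}(\pi(X))$. Given $(X,T)$, draw $\zeta\in\{-1,1\}$ with mean $f(X)$, and set

$$Y=(2T-1)\big(\hat\omega(X)+\zeta\big)/2.$$

Then $|Y|\le1$, the correction is $f$, and $dP_f/dP_0=1+\zeta f(X)$. Consequently

$$\mathbb E_{P_0}\left[\frac{dP_f}{dP_0}\frac{dP_g}{dP_0}\right]=1+\langle f,g\rangle.\tag{2}$$

For the rest of this subsection, suppose that $n$ units validate at tolerance $\varepsilon$. Put

$$K(f,g)=\cosh(n\langle f,g\rangle)-1,\qquad \mathcal S_r=\{f\in\mathcal F:\|f\|_\infty>\varepsilon,\ \|f\|\le r\}.$$

Part (a) of the next lemma is the standard second-moment bound (Ingster and Suslina, 2003). Part (b) is the equilibrium-measure argument of potential theory.

**Lemma A.1.** *Let $r>0$ and suppose $\mathcal S_r\neq\emptyset$.*

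*(a) Every finitely supported probability measure $\rho$ on $\mathcal S_r$ has $\iint K\,d\rho\,d\rho\ge1$. In particular, $n\|f\|^2>1$ for all $f\in\mathcal S_r$.*

*(b) Some such $\rho$ has $\int K(f,g)\,d\rho(g)\ge1/2$ for all $f\in\mathcal S_r$.*

*Proof.* (a) Let $Q=\int\frac12(P_f^n+P_{-f}^n)\,d\rho(f)$. Since $\mathcal F$ is symmetric, the test gives ${\rm TV}(Q,P_0^n)\ge1-2\alpha\ge1/2$. Hence $\chi^2(Q\|P_0^n)\ge4\,{\rm TV}^2\ge1$. By (2) and $\binom nk\le n^k/k!$,

$$\chi^2(Q\|P_0^n)=\iint\frac{(1+\langle f,g\rangle)^n+(1-\langle f,g\rangle)^n}{2}\,d\rho\,d\rho-1\le\iint K\,d\rho\,d\rho.$$

A point mass gives $\cosh(n\|f\|^2)\ge2$, so $n\|f\|^2>1$.

(b) The function $K$ is a power series in $\langle f,g\rangle$ with nonnegative coefficients. Thus $K(f,g)=(\Phi f,\Phi g)$ for a map $\Phi$ into a Hilbert space, and $\Phi$ is bounded on $\mathcal S_r$.

Let $z$ be the point of least norm in the closed convex hull of $\Phi(\mathcal S_r)$. By (a), $(z,z)\ge1$. By minimality, $(\Phi f,z)\ge(z,z)\ge1$ for all $f\in\mathcal S_r$. A finite convex combination sufficiently close to $z$ gives $\rho$. ∎

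Let $\|f\|_{\mathcal F}=\inf\{\lambda>0:f\in\lambda\mathcal F\}$. This is a seminorm on ${\rm span}\,\mathcal F$.

**Lemma A.2.** *Let $t>0$ and $r=\sqrt{t/n}$. There are a subspace $U\subset L^2(\mu)$ with $\dim U\le2e^t$ and a number $L<\infty$ such that*

$$\|f\|_\infty\le\max\Big\{\varepsilon\|f\|_{\mathcal F},\ \frac\varepsilon r\|f\|,\ L\|P_Uf\|\Big\}\quad\text{for all }f\in{\rm span}\,\mathcal F.\tag{3}$$

*Proof.* If $\mathcal S_r$ is empty, take $U=\{0\}$. Otherwise take $\rho$ from Lemma A.1(b) and let $\Sigma=\int g\otimes g\,d\rho(g)$, which has trace at most $r^2$. Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $r^2e^{-t}/2$. Then $\dim U\le2e^t$.

For $f,g\in\mathcal S_r$ we have $|n\langle f,g\rangle|\le t$. For $|u|\le t$,

$$\cosh u-1\le(u/t)^2(\cosh t-1)\le(u/t)^2e^t/2.$$

Lemma A.1(b) therefore gives, for every $f\in\mathcal S_r$,

$$r^4e^{-t}\le\langle f,\Sigma f\rangle\le r^2\|P_Uf\|^2+r^4e^{-t}/2.$$

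So $\|P_Uf\|^2\ge r^2e^{-t}/2$ on $\mathcal S_r$.

In either case set $L=\sqrt2\,e^{t/2}\varepsilon/r$. If the right side of (3) is below $\varepsilon$, then $f\in\mathcal F$, $\|f\|<r$ and $f\notin\mathcal S_r$. Hence $\|f\|_\infty\le\varepsilon$. Homogeneity gives (3). ∎

### A.2 Proof of Proposition 3.2

We turn (3) into a linear approximation of the identity, using the duality behind linear optimal recovery (see Donoho, 1994). Put $R=\varepsilon/r$, so that $R^2=n\varepsilon^2/t$.

Let $\mathcal B$ be a finite Borel partition of $\mathcal X$, and ignore its $\mu$-null cells. Let $\ell_B(f)$ be the $\mu$-average of $f$ over a cell $B$. Since $\mu\ll\nu$,

$$|\ell_B(f)|\le\|f\|_\infty\le\varepsilon\|f\|_{\mathcal F}+R\|f\|+L\|P_Uf\|.$$

Give ${\rm span}\,\mathcal F\times L^2(\mu)\times U$ the seminorm $\varepsilon\|f_1\|_{\mathcal F}+R\|f_2\|+L\|f_3\|$. Extend $\ell_B$ from the subspace $\{(f,f,P_Uf)\}$ by the Hahn–Banach theorem. This gives $a_B\in L^2(\mu)$ and $u_B\in U$ with

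$$\|a_B\|\le R,\qquad\|u_B\|\le L,\qquad|\ell_B(f)-\langle a_B+u_B,f\rangle|\le\varepsilon\quad\text{for all }f\in\mathcal F.$$

Define $A_{\mathcal B}f=\sum_B\langle a_B,f\rangle\mathbf 1_B$ and $G_{\mathcal B}f=\sum_B\langle u_B,f\rangle\mathbf 1_B$. Their Hilbert–Schmidt norms are at most $R$ and $L$, and $G_{\mathcal B}=G_{\mathcal B}P_U$. For $f\in\mathcal F$,

$$\big\|\mathbb E_\mu[f\mid\mathcal B]-A_{\mathcal B}f-G_{\mathcal B}f\big\|\le\varepsilon.$$

Take a refining sequence of partitions generating the Borel sets. The conditional expectations converge to $f$ in $L^2(\mu)$. Along a subsequence, the operators converge weakly in Hilbert–Schmidt space to limits $A$ and $G=GP_U$. By weak lower semicontinuity, $\|A\|_{\rm HS}\le R$ and

$$\|f-Af-Gf\|\le\varepsilon\quad\text{for all }f\in\mathcal F.$$

Split $A=A_1+A_2$, where $A_1$ keeps the singular values above $1/2$. Then $A_1$ has rank at most $4R^2$ and $\|A_2\|_{\rm op}\le1/2$. Applying $(I-A_2)^{-1}$, which has norm at most $2$, gives

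$$\big\|f-(I-A_2)^{-1}(A_1+G)f\big\|\le2\varepsilon\quad\text{for all }f\in\mathcal F.$$

The operator $(I-A_2)^{-1}(A_1+G)$ has rank at most $4R^2+2e^t$. ∎

### A.3 Proof of Proposition 3.3

We may assume that $n=n_{\rm val}(\varepsilon)$ and $D=\dim_{\mathcal F}(\eta)$ are finite. Consider a trial of $m\ge C(1+D/\eta^2+\eta^2n^2)$ units, with $C$ large. Write

$$\hat h(g)=\frac1m\sum_{l=1}^mg(X_l)Z_l,\qquad\xi(g)=\hat h(g)-\langle\Delta,g\rangle.$$

*Mean-square estimate.* Let $e_1,\dots,e_D$ be an orthonormal basis of a subspace $V$ as in Definition 3.1, and let $\hat v=\sum_k\hat h(e_k)e_k$. Then $\mathbb E\|\hat v-P_V\Delta\|^2\le b^2D/m$. By Markov's inequality, with probability at least $1-\alpha/2$,

$$\|\hat v-\Delta\|\le2\eta.\tag{4}$$

*The seminorm.* If $\mathcal S_{3\eta}$ is empty, set $p\equiv0$. Otherwise take $\rho$ from Lemma A.1(b) with $r=3\eta$. For real functions $h$ on its finite support, define the Orlicz norm

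$$p(h)=\inf\Big\{\lambda>0:\int\big(\cosh(nh(g)/\lambda)-1\big)\,d\rho(g)\le\tfrac14\Big\}.$$

If $p(\langle f,\cdot\rangle)\le1$, then $\int K(f,g)\,d\rho(g)\le1/4$, so $f\notin\mathcal S_{3\eta}$. In both cases, therefore,

$$f\in\mathcal F,\quad\|f\|\le3\eta,\quad p(\langle f,\cdot\rangle)\le1\quad\Longrightarrow\quad\|f\|_\infty\le\varepsilon.\tag{5}$$

*The noise.* We claim that, with probability at least $1-\alpha/2$,

$$p(\xi)\le1/2.\tag{6}$$

Only the case $\mathcal S_{3\eta}\ne\emptyset$ needs proof. In that case Lemma A.1(a) gives $9n\eta^2>1$, so our choice of $m$ ensures $m\ge4bn$.

For $g$ in the support of $\rho$, the variable $\xi(g)$ is an average of $m$ independent centred terms. Each is bounded by $2b$ and has variance at most $9b^2\eta^2$. Using $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb E\cosh(2n\xi(g))\le\exp(36b^2n^2\eta^2/m)\le1+\alpha/8.$$

By Markov's inequality, $\int(\cosh(2n\xi(g))-1)\,d\rho(g)$ exceeds $1/4$ with probability at most $\alpha/2$. This proves (6).

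*The estimator.* Fix a sequence in $\mathcal F$ that is dense for $\|\cdot\|$. Let $\hat\Delta$ be its first member satisfying

$$\|\hat\Delta-\hat v\|<3\eta,\qquad p\big(\langle\hat\Delta,\cdot\rangle-\hat h\big)<1,$$

and let $\hat\Delta=0$ if there is none. When (4) and (6) hold, $\Delta$ satisfies both inequalities. They define an open set in $L^2(\mu)$, so some member of the sequence satisfies them too.

On this event put $f=(\hat\Delta-\Delta)/2$, which lies in $\mathcal F$ by convexity and symmetry. The triangle inequality gives $\|f\|\le5\eta/2$ and $p(\langle f,\cdot\rangle)\le3/4$. By (5), $\|\hat\Delta-\Delta\|_\infty\le2\varepsilon$. ∎

### A.4 Proofs of the results in Section 3.2

*Proof of Theorem 3.4.* Put $N=\eta^2n_{\rm val}(\eta)$. By rescaling, $\mathcal F$ has members whose uniform norm exceeds $\eta$ by an arbitrarily small amount. Lemma A.1(a) then gives $N\ge1$.

Proposition 3.2 with $t=\frac12\log(1+N)$ gives $\dim_{\mathcal F}(2\eta)\le CN/\log(1+N)$. Apply Proposition 3.3 with $2\eta$ in place of $\eta$. Its constant term is absorbed because $\eta\le1$ and $N/\log(1+N)\ge1$. ∎

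*Proof of Theorem 3.5.* Apply Proposition 3.2 with a validating sample size $n\asymp n_s(\varepsilon)$ and $t=\frac12\log(1+n\varepsilon^2)\asymp\log(1/\varepsilon)$. This gives $\dim_{\mathcal F}(2\varepsilon)\lesssim\varepsilon^{-1/s}$.

Now suppose, more generally, that $\dim_{\mathcal F}(\eta)\lesssim\eta^{-1/\sigma}$ for some $\sigma>0$. Proposition 3.3 with $\eta=n_s(\varepsilon)^{-2\sigma/(4\sigma+1)}$ gives

$$n_{\rm rem}(2\varepsilon)\lesssim\eta^{-2-1/\sigma}+\eta^2n_s(\varepsilon)^2\asymp n_s(\varepsilon)^{1+\frac1{4\sigma+1}}.\tag{7}$$

Take $\sigma=s$ and use $n_s(\varepsilon/2)\asymp n_s(\varepsilon)$. ∎

*Proof of Corollary 3.6.* Statement 2 implies statement 1 by (1).

Assume statement 1. By Proposition 3.2, the bounded set $\mathcal F$ is totally bounded in $L^2(\mu)$. Lemma A.1(a), applied to $(f-g)/2$, shows that for $f,g\in\mathcal F$,

$$\|f-g\|\le2\,n_{\rm val}(\varepsilon)^{-1/2}\quad\Longrightarrow\quad\|f-g\|_\infty\le2\varepsilon.$$

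So $\mathcal F$ is totally bounded in $L^\infty(\nu)$. Taking $g=0$ shows that a sequence in $\mathcal F$ tending to zero in $L^2(\mu)$ also does so in $L^\infty(\nu)$. Statement 3 follows.

Assume statement 3 and fix $\varepsilon$. On the compact set $\{f\in\overline{\mathcal F}:\|f\|_\infty\ge\varepsilon\}$, the function $\|f\|$ is continuous and positive. Thus $\mathcal S_{3\eta}$ is empty for some $\eta>0$. Compactness also gives $\dim_{\mathcal F}(\eta)<\infty$. The case $p\equiv0$ of Section A.3 uses no test, and it gives $n_{\rm rem}(2\varepsilon)<\infty$. ∎

## B Kernel Balls

*Proof of Proposition 4.1.* Take $r=\sqrt{t/n}$ and $U$ from Lemma A.2. The embedding $\mathcal H\to L^2(\mu)$ is Hilbert–Schmidt, since $\int k(x,x)\,d\mu\le1$. Let $V\subset\mathcal H$ be spanned by its singular vectors with singular value above $r$. Every $f\in\mathcal F$ is within $L^2(\mu)$ distance $r$ of $V$. For $f\in V$ we have $\|f\|_{\mathcal F}\le\|f\|_{\mathcal H}\le\|f\|/r$.

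On $W=\{f\in V:P_Uf=0\}$, inequality (3) therefore gives $\|f\|_\infty\le(\varepsilon/r)\|f\|$. We bound $\dim W$ by the argument of Grothendieck (1954). Let $w_1,\dots,w_q$ be an $L^2(\mu)$-orthonormal basis of $W$. Applying the inequality to a countable dense set of unit combinations gives

$$\sum_{k=1}^qw_k(x)^2\le\varepsilon^2/r^2$$

for $\nu$-almost every $x$, and hence for $\mu$-almost every $x$. Integrating gives $q\le\varepsilon^2/r^2=n\varepsilon^2/t$. Finally, $\dim V\le q+\dim U$. ∎

*Proof of Theorem 4.2.* (a) As in Section A.4, $N\ge1$. Put $n=n_{\rm val}(\varepsilon)$, $t=\frac12\log(1+N)$ and $\eta^2=\varepsilon^2/\sqrt{Nt}$. Since $t^3\le N$, we have $\eta\ge\sqrt{t/n}$. Proposition 4.1 gives $\dim_{\mathcal F}(\eta)\le CN/t$. Each term in Proposition 3.3 is then at most $C\varepsilon^{-2}N^{3/2}t^{-1/2}$.

(b) Choose $n$ and $t$ as in the proof of Theorem 3.5. Then $\sqrt{t/n}\asymp\varepsilon^{1+1/(2s)}$, and Proposition 4.1 bounds the dimension at this accuracy by a multiple of $\varepsilon^{-1/s}$. By monotonicity, $\dim_{\mathcal F}(\eta)\lesssim\eta^{-1/(s+1/2)}$ for all small $\eta$. Apply (7) with $\sigma=s+1/2$. ∎

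## C Details of the Examples

### C.1 Building blocks

For $j\ge1$ let $D_j=2^j$, and divide $[0,1)$ into $D_j$ equal intervals. Let $\psi_{ji}$ be $+1$ on the left half of the $i$th interval, $-1$ on its right half, and $0$ elsewhere.

Choose disjoint intervals $I_j\subset[1,2)$ of positive length. Divide $I_j$ into equal pieces labelled by the vectors $u\in\{-1,1\}^{D_j}$. Let $\chi_{ji}$ equal $u_i$ on the piece labelled $u$, and $0$ outside $I_j$.

Given $R_j>0$ with $R_j^2\lesssim D_j$, set

$$\varphi_{ji}=\psi_{ji}+\frac{R_j}{D_j}\chi_{ji},\qquad f_\theta=\sum_{j,i}\theta_{ji}\varphi_{ji},\qquad q_j=\frac1{D_j}\sum_i\theta_{ji}^2.$$

The $\varphi_{ji}$ are orthogonal, with $\|\varphi_{ji}\|^2\asymp1/D_j$. Moreover,

$$\sup_{I_j}|f_\theta|=\frac{R_j}{D_j}\sum_i|\theta_{ji}|\le R_j\sqrt{q_j}.\tag{8}$$

We record four facts, for $\varepsilon\le1$ and classes of functions $f_\theta$ satisfying Assumption 2.1. Their constants depend only on $\alpha$, $\delta$ and $\sup_jR_j^2/D_j$.

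**(F1) Checking $[0,1)$.** For each dyadic cell $B\subset[0,1)$ of length $2^{-J}$, estimate the average of $\Delta$ over $B$ by the sample mean of $2^{J+1}\mathbf 1_B(X)Z$. The summands are bounded by $2^{J+1}b$ and have variance at most $2^{J+1}b^2$. Suppose $n\ge CJ2^J/\varepsilon^2$. By Bernstein's inequality and a union bound, all errors are at most $\varepsilon/4$ with probability at least $1-\alpha/2$.

Raise a flag if some estimate exceeds $\varepsilon/4$ in absolute value. On the event above, there is no flag when $\Delta=0$, and there is a flag when some cell average exceeds $\varepsilon/2$ in absolute value.

**(F2) Checking $I_j$.** The vectors $\Xi_l=(2D_j\psi_{ji}(X_l)Z_l)_i$ have mean $(\theta_{ji})_i$. Their second-moment matrix is diagonal, with entries at most $2b^2D_j$. Hence

$$\hat q_j=\frac1{n(n-1)D_j}\sum_{l\ne l'}\Xi_l^\top\Xi_{l'}$$

is unbiased for $q_j$. The variance formula for U-statistics gives

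$${\rm Var}(\hat q_j)\le\frac{8b^2q_j}{n}+\frac{8b^4D_j}{n(n-1)}.$$

Raise a flag if $\hat q_j>\varepsilon^2/(2R_j^2)$, and put $\gamma_j=\sqrt{D_j}R_j^2/(n\varepsilon^2)$. By Chebyshev's inequality, a flag has probability $\lesssim\gamma_j^2$ when $\Delta=0$. If $\sup_{I_j}|\Delta|>\varepsilon$, then $q_j>\varepsilon^2/R_j^2$ by (8), and the probability of no flag is $\lesssim\gamma_j+\gamma_j^2$.

**(F3) A lower bound for validation.** If $2\varepsilon\varphi_{ji}\in\mathcal F$ for all $i$, then $n_{\rm val}(\varepsilon)\gtrsim D_j\log D_j/\varepsilon^2$.

Indeed, apply Lemma A.1(a) to the uniform measure on these orthogonal functions. It gives $\cosh(4n\varepsilon^2\|\varphi_{j1}\|^2)-1\ge D_j$.

**(F4) A lower bound for removal.** Let $j\ge4$ and $aR_j>8\varepsilon$. If $g_u=a\sum_iu_i\varphi_{ji}$ lies in $\mathcal F$ for every sign vector $u$, then $n_{\rm rem}(\varepsilon)\gtrsim D_j/a^2$.

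The Varshamov–Gilbert bound supplies at least $2^{D_j/8}$ sign vectors at pairwise Hamming distance at least $D_j/8$ (Tsybakov, 2009, Lemma 2.9). By (8), the corresponding $g_u$ are at uniform distance at least $aR_j/4>2\varepsilon$. An estimator that removes the bias therefore identifies $u$ with probability at least $3/4$.

For $m$ units, (2) gives ${\rm KL}(P_{g_u}^m\|P_0^m)\le m\|g_u\|^2\lesssim ma^2$. Fano's inequality then requires $ma^2\gtrsim 3D_j/32-1\ge D_j/32$.

### C.2 Proof of Theorem 5.1(c)

Use the single level $j$, with $D=D_j$ and $R_j^2=\sqrt D\log D\le D$. Let $\mathcal F=\{f_\theta:\sum_i\theta_{ji}^2\le1\}$. This is the kernel ball of $k(x,x')=\sum_i\varphi_{ji}(x)\varphi_{ji}(x')$, and $k(x,x)\le1$.

On $[0,1)$, members of $\mathcal F$ are constant on dyadic cells of length $2^{-j-1}$. Run (F1) with $J=j+1$ together with (F2), and validate if there is no flag. A sufficiently large multiple of $D\log D/\varepsilon^2$ units suffices. For $\varepsilon\le1/2$, (F3) gives the matching lower bound.

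For $\varepsilon\le R_j/(17\sqrt D)$, apply (F4) at tolerance $2\varepsilon$ with $a=17\varepsilon/R_j$. This gives

$$\varepsilon^2n_{\rm rem}(2\varepsilon)\gtrsim DR_j^2=D^{3/2}\log D.$$

Theorem 4.2(a) gives the matching upper bound. ∎

### C.3 Proof of Theorem 5.1(a) and (b)

Let $\sigma=s$ for (a) and $\sigma=s+1/2$ for (b). Put $\beta=2+1/s$ and

$$\varepsilon_j=\big(j\,2^{-j(2\sigma+1/2)}\big)^{1/\beta},\qquad R_j=2^{j\sigma}\varepsilon_j.$$

Then $\varepsilon_j\to0$ and $\varepsilon_{j+1}\asymp\varepsilon_j$. For large $j$,

$$n_s(\varepsilon_j)\asymp2^{j(2\sigma+1/2)}.\tag{9}$$

Also $R_j^2=j^{2/\beta}\,2^{j(2\sigma-s)/(2s+1)}$, and $0<2\sigma-s<2s+1$. So $R_j$ is increasing and $R_j^2\lesssim D_j$.

For a constant $c>0$, define

$$\text{(a)}\quad\mathcal F=\Big\{f_\theta:\sup_{j,i}2^{js}|\theta_{ji}|\le c\Big\},\qquad\qquad\text{(b)}\quad\mathcal F=\Big\{f_\theta:\sum_{j,i}2^{2js}\theta_{ji}^2\le c^2\Big\}.$$

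In both cases $|\theta_{ji}|\le c2^{-js}$ and $\sqrt{q_j}\le c2^{-j\sigma}$. Thus $|f_\theta|\le c\sum_j2^{-js}$ on $[0,1)$, and $|f_\theta|\le c\varepsilon_j$ on $I_j$ by (8). Fix $c$ small enough that all these bounds are at most $1$. Both classes then satisfy Assumption 2.1. The second is the kernel ball of $c^2\sum_{j,i}2^{-2js}\varphi_{ji}(x)\varphi_{ji}(x')$.

*Upper bound for validation.* Let $J$ be the least integer with $c\sum_{j\ge J}2^{-js}\le\varepsilon/2$. Then $2^J\asymp\varepsilon^{-1/s}$, so $J2^J/\varepsilon^2\asymp n_s(\varepsilon)$. On each dyadic cell of $[0,1)$ of length $2^{-J}$, the levels below $J$ are constant and the others average to zero. So $f_\theta$ is within $\varepsilon/2$ of its cell averages, and (F1) detects any violation of the tolerance on $[0,1)$.

Let $J'$ be the largest $j$ with $c\varepsilon_j>\varepsilon$, so that $\varepsilon_{J'}\asymp\varepsilon$. A violation on $[1,2)$ must occur on some $I_j$ with $j\le J'$. Run (F2) for all these $j$. We have $\gamma_{j+1}\ge\sqrt2\,\gamma_j$, so $\sum_{j\le J'}\gamma_j^2\le2\gamma_{J'}^2$. By (9),

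$$\gamma_{J'}=\frac{2^{J'(2\sigma+1/2)}\varepsilon_{J'}^2}{n\varepsilon^2}\asymp\frac{n_s(\varepsilon)}n.$$

Validate if no flag is raised. When $n$ is a sufficiently large multiple of $n_s(\varepsilon)$, both error probabilities are at most $\alpha$.

*Lower bound for validation.* Apply (F3) at the largest $j$ with $c2^{-js}\ge2\varepsilon$. This gives $n_{\rm val}(\varepsilon)\gtrsim n_s(\varepsilon)$.

*Removal.* Take the largest $j$ with $c\varepsilon_j>8\varepsilon$, and let $a=c2^{-j\sigma}$. In both cases every $g_u$ lies in $\mathcal F$, and $aR_j=c\varepsilon_j>8\varepsilon$. Since $\varepsilon_j\asymp\varepsilon$, (F4) and (9) give

$$n_{\rm rem}(\varepsilon)\gtrsim2^{j(2\sigma+1)}\asymp n_s(\varepsilon)^{1+\frac1{4\sigma+1}}.$$

Theorems 3.5 and 4.2(b) give the matching upper bounds. ∎
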